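# AN ELEMENTARY PROOF OF THE LIMIT THEOREMS FOR STUDENTIZED RANDOMLY TRIMMED MEANS AND THEIR BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luo, Ma, Ma and Zhou proved a studentized central limit theorem, and an almost sure bootstrap version, for trimmed means whose random levels have errors of smaller order than $n^{-1/2}$. We derive both theorems from one lemma on triangular arrays. The proof counts the observations near the levels and applies Lindeberg's theorem, with no functional limit theorem. The distribution function need only be Lipschitz near the two limiting levels, with a nondegenerate law between them. As in the original theorem, the bootstrap result assumes that the levels converge almost surely.

**Keywords:** trimmed means; central limit theorems; bootstrap

**2020 MR Subject Classification:** 60F05; 62E20

## 1 Introduction

A few extreme observations can move a sample average a long way. A randomly trimmed mean guards against this by averaging only the observations between two levels $a_n\le b_n$ computed from the data, for example two order statistics.

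Stigler [3] found the limit law of the classical trimmed mean, and Shorack [4] proved general normality theorems for random trimming. Hall and Padmanabhan [5] treated the bootstrap in the studentized classical case. Using empirical processes, Chen and Giné [2] obtained a central limit theorem and a bootstrap central limit theorem for asymptotically linear levels. Luo, Ma, Ma and Zhou [1] then considered levels that converge faster than $n^{-1/2}$. Their main results, Theorems 2 and 3 of [1], say that the studentized trimmed mean and its bootstrap version are asymptotically standard normal.

The proofs in [1] invoke both limit theorems of [2]. They also use linear expansions of three trimmed moments, for the sample and for the resample. These expansions rest on asymptotic equicontinuity of the empirical process, the almost sure bootstrap Donsker theorem, and an almost sure oscillation theorem. One could shorten the treatment of the variance, but the empirical process theory would remain inside the results quoted from [2].

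The proof given here uses none of these results. Moving the levels by $o_p(n^{-1/2})$ adds or removes only $o_p(\sqrt n)$ bounded terms, by Markov's inequality. What remains is a sum of bounded independent variables. The same argument applies to the resample, once a binomial bound shows that the original sample has no dense clusters near the levels. We obtain both theorems of [1] in full, under weaker hypotheses. We do not reprove the results of [2] for levels with fluctuations of order $n^{-1/2}$.

The devices are classical, and the contribution is the short route through them. Comparing random with fixed trimming through counts of observations appears, for trimming at order statistics, in Gribkova and Helmers [6] and Resende [7]. Proving a bootstrap theorem along nonrandom sequences of laws goes back to Bickel and Freedman [8] and Beran [9]. The grid argument of Lemma 2 is a crude one-sided form of that of Bahadur [10].

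Section 2 gives the notation, the hypotheses and the standard facts used. Section 3 proves the central limit theorem, and Section 4 its bootstrap version. Section 5 returns to the example of [1].

## 2 Definitions and Existing Results

Let $X,X_1,X_2,\dots$ be i.i.d. real random variables with law $P$ and distribution function $F$, and put $P_n=n^{-1}\sum_{i=1}^n\delta_{X_i}$. For a probability measure $Q$ and a bounded interval $J$, of length $|J|$, define

$$
\theta(Q,J)=\frac{\int_J x\,dQ}{Q(J)},\qquad
\sigma^2(Q,J)=\frac{\int_J (x-\theta(Q,J))^2\,dQ}{Q(J)^2}. \tag{2.1}
$$

A quotient with denominator zero is given the value $0$.

Fix real numbers $a<b$, and let $a_n\le b_n$ be real random variables. Set

$$
\theta=\theta(P,[a,b]),\qquad \theta_n=\theta(P_n,[a_n,b_n]),\qquad \sigma_n=\sigma(P_n,[a_n,b_n]).
$$

For the bootstrap, $a_n$ and $b_n$ are measurable functions of $X_1,\dots,X_n$. Draw $n$ values independently from $P_n$. Let $P_n^*$ be the empirical measure of this resample, and let $a_n^*,b_n^*$ be the levels computed from it. Write $\Pr^*$ for probability given the original observations, and set

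$$
\theta_n^*=\theta(P_n^*,[a_n^*,b_n^*]),\qquad \sigma_n^*=\sigma(P_n^*,[a_n^*,b_n^*]).
$$

The conditions of [1], with their original labels, are as follows.

**(D.1)** $F$ has a continuous derivative $f$ on a neighbourhood of $\{a,b\}$.

**(D.2)** $f(a)+f(b)\ne0$.

**(D.3)** $P$ has a density $f$ whose positivity set $B_f$ is open, and $f$ is continuous on $B_f$.

**(LS)** $\sqrt n\,(|a_n-a|+|b_n-b|)\to0$ in probability.

**(Lb)** Almost surely, $\Pr^*\{\sqrt n\,(|a_n^*-a_n|+|b_n^*-b_n|)>\varepsilon\}\to0$ for every $\varepsilon>0$.

In (Lb) it makes no difference whether the null set may depend on $\varepsilon$, since rational $\varepsilon$ suffice. The two results to be proved are these.

- **[1, Theorem 2].** Under (D.1), (D.2) and (LS), $\sqrt n(\theta_n-\theta)/\sigma_n\to N(0,1)$ in law.
- **[1, Theorem 3].** Assume (D.2), (D.3), (LS), (Lb), $a,b\in B_f$, and $(a_n,b_n)\to(a,b)$ a.s. Then, almost surely, the conditional law of $\sqrt n(\theta_n^*-\theta_n)/\sigma_n^*$ tends to $N(0,1)$.

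We replace all the assumptions on $P$ by the following one.

**(A)** There are $M>0$ and $0<r<(b-a)/2$ such that $P(J)\le M|J|$ for every interval $J$ contained in

$$
K=[a-r,a+r]\cup[b-r,b+r].
$$

Moreover, $p:=P([a,b])>0$ and $v:=\int_{[a,b]}(x-\theta)^2\,dP>0$.

Each of the two theorems of [1] has hypotheses that imply (A). Under (D.1), $f$ is bounded on $K$ for small $r$, which gives the first part. Under (D.2) as well, $f$ is positive on a nondegenerate subinterval of $[a,b]$, so $p,v>0$. Finally, (D.3) with $a,b\in B_f$ implies (D.1).

We use the inequalities of Markov and Chebyshev, the Borel–Cantelli lemma, the strong law of large numbers, and the Slutsky and continuous mapping theorems. The only other result needed is the bounded case of Lindeberg's theorem [11, Theorem 27.2]:

*For each $n$, let $Z_{n,1},\dots,Z_{n,n}$ be i.i.d., centred, and bounded by a constant independent of $n$. If $EZ_{n,1}^2\to v>0$, then $n^{-1/2}\sum_{i=1}^n Z_{n,i}\to N(0,v)$ in law.*

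## 3 Asymptotics of Studentized Trimmed Means

We let the sampling law depend on $n$, so that one lemma covers both the sample and the resample.

**Lemma 1** Assume (A). Let $Q_n$ be nonrandom probability measures converging weakly to $P$. Suppose that, for some constant $L$ and all large $n$,

$$
Q_n(J)\le L\,(|J|+n^{-3/4})\quad\text{for every interval }J\subset K. \tag{3.1}
$$

Let $Y_{n,1},\dots,Y_{n,n}$ be i.i.d. with law $Q_n$ and empirical measure $\hat Q_n$. Let $I_n=[\alpha_n,\beta_n]$ be nonrandom, with $(\alpha_n,\beta_n)\to(a,b)$. Let $\hat I_n=[\hat\alpha_n,\hat\beta_n]$ be random, with arbitrary dependence on the $Y_{n,i}$, and suppose that

$$
D_n:=\sqrt n\,\big(|\hat\alpha_n-\alpha_n|+|\hat\beta_n-\beta_n|\big)\to0\quad\text{in probability}. \tag{3.2}
$$

Then

$$
T_n:=\frac{\sqrt n\,\big(\theta(\hat Q_n,\hat I_n)-\theta(Q_n,I_n)\big)}{\sigma(\hat Q_n,\hat I_n)}\to N(0,1)\quad\text{in law}.
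$$

**Proof** Put $t_n=\theta(Q_n,I_n)$. For $k=0,1,2$, define the moments with fixed and with random levels,

$$
u_k=\int_{I_n}(x-t_n)^k\,d\hat Q_n,\qquad m_k=\int_{\hat I_n}(x-t_n)^k\,d\hat Q_n .
$$

*Step 1: fixed levels.* We have $(Y_{n,1},\alpha_n,\beta_n)\to(X,a,b)$ in law, and $P(\{a,b\})=0$ by (A). The continuous mapping theorem gives $Y_{n,1}^k1_{I_n}(Y_{n,1})\to X^k1_{[a,b]}(X)$ in law. These variables are uniformly bounded, so their expectations converge. Hence $t_n\to\theta$ and

$$
Eu_0\to p,\qquad Eu_1=0,\qquad Eu_2\to v,
$$

where the middle equality follows from the definition of $t_n$.

Each $u_k$ is an average of $n$ i.i.d. uniformly bounded variables. Chebyshev's inequality and Lindeberg's theorem therefore give

$$
(u_0,u_2)\to(p,v)\ \text{ in probability},\qquad \sqrt n\,u_1\to N(0,v)\ \text{ in law}. \tag{3.3}
$$

*Step 2: random levels.* By (3.2), there are nonrandom positive $\varepsilon_n\to0$ with $\Pr\{D_n>\varepsilon_n\}\to0$. Let $W_n$ be the union of the two closed intervals of radius $\varepsilon_n/\sqrt n$ centred at $\alpha_n$ and $\beta_n$. This set is nonrandom and lies in $K$ for large $n$. By (3.1),

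$$
E\big[\sqrt n\,\hat Q_n(W_n)\big]=\sqrt n\,Q_n(W_n)\le 2L\,(2\varepsilon_n+n^{-1/4})\to0 .
$$

Thus $\sqrt n\,\hat Q_n(W_n)\to0$ in probability, by Markov's inequality.

On the event $\{D_n\le\varepsilon_n\}$, the indicators of $I_n$ and $\hat I_n$ agree outside $W_n$. On that event, for large $n$,

$$
|m_k-u_k|\le C\,\hat Q_n(W_n),
$$

where $C$ bounds $|x-t_n|^k$ over $x\in K$, $k\le2$ and all $n$. Hence $\sqrt n(m_k-u_k)\to0$ in probability, and (3.3) holds with $m_k$ in place of $u_k$.

*Step 3: studentization.* In particular, $m_0\to p>0$, $m_1\to0$ and $m_2-m_1^2/m_0\to v>0$ in probability. When $m_0>0$, definition (2.1) gives

$$
\theta(\hat Q_n,\hat I_n)-t_n=\frac{m_1}{m_0},\qquad
\sigma^2(\hat Q_n,\hat I_n)=\frac{m_2-m_1^2/m_0}{m_0^2}.
$$

So, with probability tending to one,

$$
T_n=\frac{\sqrt n\,m_1}{\sqrt{m_2-m_1^2/m_0}} .
$$

Slutsky's theorem completes the proof. $\square$

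The first theorem of [1] is the case of a constant sequence of laws.

**Theorem 1** Assume (A) and (LS). Then

$$
\frac{\sqrt n(\theta_n-\theta)}{\sigma_n}\to N(0,1)\quad\text{in law}.
$$

In particular, this holds under (D.1), (D.2) and (LS).

**Proof** Apply Lemma 1 with $Q_n=P$, $Y_{n,i}=X_i$, $I_n=[a,b]$ and $\hat I_n=[a_n,b_n]$. Condition (3.1) holds with $L=M$, and (3.2) is (LS). $\square$

## 4 Bootstrap of Studentized Trimmed Means

To take $Q_n=P_n$ in Lemma 1, we need (3.1) along almost every sample sequence.

**Lemma 2** Assume (A). Almost surely, for all large $n$,

$$
P_n(J)\le 6M\,(|J|+n^{-3/4})\quad\text{for every interval }J\subset K. \tag{4.1}
$$

**Proof** Put $h=n^{-3/4}$ and divide $K$ into the cells $K\cap[jh,(j+1)h)$, $j\in\mathbb Z$. There are $O(n^{3/4})$ nonempty cells. The number $N$ of observations in a given cell is binomial with parameters $n$ and $q\le Mh$, so

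$$
Ee^N=(1+(e-1)q)^n\le e^{2Mnh}.
$$

Markov's inequality gives

$$
\Pr\{N>3Mnh\}\le e^{-Mnh}=e^{-Mn^{1/4}}.
$$

The series $\sum_n n^{3/4}e^{-Mn^{1/4}}$ converges. By the Borel–Cantelli lemma, almost surely, for all large $n$, every cell has $P_n$-measure at most $3Mh$. An interval $J\subset K$ meets at most $|J|/h+2$ cells, and (4.1) follows. $\square$

The next theorem contains [1, Theorem 3]. It does not require (LS).

**Theorem 2** Assume (A), (Lb), and $(a_n,b_n)\to(a,b)$ a.s. Then, almost surely,

$$
\frac{\sqrt n(\theta_n^*-\theta_n)}{\sigma_n^*}\to N(0,1)\quad\text{in law under }\Pr{}^*.
$$

**Proof** The strong law, applied to half-lines with rational endpoints, shows that $P_n\to P$ weakly almost surely. Fix a sample sequence for which this convergence, the conclusion of Lemma 2, the convergence in (Lb), and $(a_n,b_n)\to(a,b)$ all hold. Almost every sequence qualifies.

Now $P_n$ and $[a_n,b_n]$ are nonrandom, and under $\Pr^*$ the resample is i.i.d. with law $P_n$. Apply Lemma 1 with

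$$
Q_n=P_n,\qquad \hat Q_n=P_n^*,\qquad I_n=[a_n,b_n],\qquad \hat I_n=[a_n^*,b_n^*].
$$

Condition (3.1) is (4.1), and (3.2) is (Lb). $\square$

## 5 An Example

We revisit the example of [1, Section 5]. Let $P$ be concentrated on $[a,b]$, with a density satisfying $0<c\le f\le M$ near both endpoints within $[a,b]$. Let $j_n=o(\sqrt n)$ be nonnegative integers, and for large $n$ take the order statistics $a_n=X_{(j_n+1)}$ and $b_n=X_{(n-j_n)}$ as levels.

Here $F$ is not differentiable at $a$ or $b$, so (D.1) fails and the theorems of [1] do not apply as stated. Condition (A) does hold, and $\theta=EX$. We check the conditions on the levels.

A binomial variable $N$ with mean $\lambda$ satisfies $E2^{-N}\le e^{-\lambda/2}$. Hence

$$
\Pr\{N\le\lambda/2\}\le(2/e)^{\lambda/2}. \tag{5.1}
$$

Fix $\varepsilon>0$. Let $N_n$ and $N_n^*$ count the points of the sample and of the resample in $J_n=[a,a+\varepsilon/\sqrt n]$. For large $n$ we have $EN_n\ge c\varepsilon\sqrt n$. By (5.1) and the Borel–Cantelli lemma, almost surely $N_n>c\varepsilon\sqrt n/2$ for all large $n$. Given the sample, $N_n^*$ is binomial with mean $N_n$, so (5.1) also gives $\Pr^*\{N_n^*>c\varepsilon\sqrt n/4\}\to1$ almost surely.

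Since $j_n=o(\sqrt n)$, it follows that almost surely $a_n\in J_n$ for all large $n$ and $\Pr^*\{a_n^*\in J_n\}\to1$. The same argument applies at $b$. Letting $\varepsilon$ range over the positive rationals yields (LS), (Lb) and $(a_n,b_n)\to(a,b)$ a.s.

Theorems 1 and 2 therefore both apply. Almost surely the sample has no ties, so

$$
\theta_n=\frac1{n-2j_n}\sum_{i=j_n+1}^{n-j_n}X_{(i)},\qquad
\sigma_n^2=\frac{n}{(n-2j_n)^2}\sum_{i=j_n+1}^{n-j_n}(X_{(i)}-\theta_n)^2 .
$$

The factor $n$ in $\sigma_n^2$ comes from (2.1); it is missing from the last formula of [1, Section 5]. With this normalization, $\sqrt n(\theta_n-EX)/\sigma_n\to N(0,1)$ in law, and almost surely the bootstrap statistic has the same conditional limit.
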